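# Two Excluded Variables Suffice: Identification in Many-to-one Two-sided Matching without Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider one large stable matching between students and $C\ge2$ colleges. He, Sinha, and Sun (2024) and Agarwal and Somaini (2025) identify heterogeneous preferences on both sides with $2C$ excluded variables, a demand shifter and a supply shifter for every college. We show that, under large support, one scalar shifter on each side is enough, whatever the number of colleges. All other covariates may enter all $2C$ utility functions, the shocks may be correlated within and across sides, and no rank condition is imposed. After normalization, the utility functions, the cutoffs, and the $2C$-dimensional distribution of the shocks are nonparametrically identified. Neither of the two exclusions can be removed from this result. Without large support, $C$ supply shifters and no demand shifter identify the derivatives of the utility functions under a testable condition, while fewer supply shifters do not.

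## 1 Introduction

Schools, colleges, and residency programs fill their seats by selection. A student attends the place she likes best among those that would take her, and the researcher rarely sees which places these are. To tell tastes apart from admission decisions, one needs variables that move only one side of the market. How many such variables are needed?

He, Sinha, and Sun (2024), henceforth HSS, give an answer for a market with a continuum of students and $C$ colleges. Each of the $2C$ utility functions in their model has its own shifter, excluded from the other $2C-1$. Under a rank condition, they identify the derivatives of the utility functions (their Proposition 3.4). Adding large support, they identify the cutoffs and the distribution of unobservables (Proposition 3.6). Their result with fewer shifters requires colleges that share a shifter to share a utility function (Proposition 3.7).

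So many exclusions are hard to find. In the application of HSS, the supply shifters are two test scores common to all schools. Distances are the usual demand shifters, but the distances from a home to $C$ colleges lie on a two-dimensional surface (Berry and Haile, 2022, footnote 4).

Our main results, Theorems 3.2 and 3.4, reduce the number of excluded variables from $2C$ to two and keep all the heterogeneity. One variable, such as the wage available outside college, is ignored by colleges. The other, such as an entrance score, does not affect the student's tastes. Both may enter through unknown college-specific functions and interact with the remaining covariates.

The argument has three steps. First, the supply shifter and the symmetry of substitution effects identify student preferences. Second, integrating match probabilities along the demand shifter gives each type of student's expected surplus. The third step is the main new one. Surplus and match probabilities together reveal a direction in which tastes can be moved while every college's assessment of the student stays fixed. Following that direction leads to students who all rank the colleges alike, and whose matches therefore depend on college preferences alone.

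The result saves on exclusions, but it still needs variation. As in the full identification result of HSS, the $2C$ utility indices must have full support, and we show that this is necessary for identifying the distribution of unobservables. The variation can now come from covariates that enter everywhere in unknown ways. We add one assumption that HSS do not make, namely that the shocks have a positive continuous density with mild tail decay.

**Related Literature.** Table 1 lists the closest results. Numbered references to HSS follow arXiv:2104.02009.

*Table 1: Requirements for identification with $C$ colleges*

| | Demand shifters | Supply shifters | Rank or substitution condition | Large support |
|---|---|---|---|---|
| HSS, all primitives | $C$ | $C$ | yes | yes |
| Agarwal and Somaini (2025) | $C$ | $C$ | yes | yes |
| **Theorems 3.2 and 3.4**, all primitives | **1** | **1** | no | yes |
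| HSS, derivatives | $C$ | $C$ | yes | no |
| **Proposition 3.7**, derivatives | **0** | $C$ | yes; automatic in probit and logit | no |

Agarwal and Somaini (2025) study demand under latent choice constraints and prove that both kinds of shifters are necessary in their model. They allow endogenous product characteristics and a more flexible role for the non-excluded covariates, so the two models are not nested. Without exclusions, Menzel (2015) and Ederer (2022) find that only a joint surplus is identified in their models. Diamond and Agarwal (2017) separate the two sides when preferences are homogeneous.

Several of our tools are known. The inversion of choice probabilities follows Hotz and Miller (1993) and Berry, Gandhi, and Haile (2013). That choice probabilities are the gradient of expected surplus is classical (McFadden, 1981). The resulting symmetry is used for identification by Allen and Rehbeck (2019), Abaluck and Adams-Prassl (2021), and Agarwal and Somaini (2025). Bhattacharya and Martin (2026) recover welfare without recovering choice sets, and Bhattacharya (2025) identifies a one-sided choice model by solving partial differential equations. Alternative-specific exclusions are avoided by Lee and Lewbel (2013) for competing risks and by Berry and Haile (2022) for demand in many markets. Neither of those papers recovers latent choice sets.

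Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model

There is a unit mass of students and a set of colleges $\mathbf C=\{1,\dots,C\}$ with $C\geq 2$. College $c$ has capacity $q_c\in(0,1)$ and a finite acceptability threshold $T_c$. Student $i$ gets utility $u_{ic}$ from college $c$ and zero from the outside option $0$. College $c$ has responsive preferences and values her at $v_{ci}$.

The researcher observes capacities, matches, and covariates $x_i=(z_i,y_i,w_i)$. The covariates have full support on a set $\mathcal X=\mathcal Z\times\mathcal Y\times\mathcal W$ in a Euclidean space, with $\mathcal Y$ open and connected.

**Assumption 2.1.** *For each $c\in\mathbf C$,*
$$u_{ic}=u^c(z_i,y_i)+\epsilon_{ic},\qquad v_{ci}=v^c(z_i,w_i)+\eta_{ci},$$
*where the unknown functions $u^c$ and $v^c$ are continuous and $u^c$ is continuously differentiable in $y$.*

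In the case of interest, $y_i$ and $w_i$ are scalars. We permit vectors so as to include the specification of HSS, which is $u^c(z)+r^c(y_c)$ for students and $v^c(z)+w_c$ for colleges.

**Assumption 2.2.** *The vector $(\epsilon_i,\eta_i)\in\mathbb R^{2C}$ is independent of $x_i$. Its distribution $F$ has a continuous, positive density $f$ with*
$$\int(1+|\zeta|)\sup_{|h|\le1}f(\zeta+h)\,d\zeta<\infty .$$

The last requirement is slightly stronger than a finite mean. It holds if $f(\zeta)=O(|\zeta|^{-p})$ for some $p>2C+1$.

### 2.1 Stable Matching

As in HSS, the observed matching is stable, so it is described by cutoffs $\delta\in\mathbb R^C$ (Azevedo and Leshno, 2016). College $c$ is *feasible* for $i$ if $v_{ci}\ge\delta_c$, and each student takes her best option among the feasible colleges and $0$. No capacity is exceeded, and $\delta_c\ge T_c$, with equality if $c$ has vacancies.

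### 2.2 Match Probabilities and Student Surplus

Stack the functions $u^c$ and $v^c$ into vectors and define the indices
$$\tau(x)=u(z,y),\qquad \iota(x)=v(z,w)-\delta .$$
For arbitrary $(\tau,\iota)$, the set of feasible colleges is $L=\{c:\iota_c+\eta_c\ge0\}$. Let $\Lambda_c(\tau,\iota)$ be the probability that option $c$ is chosen, let $\Lambda=(\Lambda_1,\dots,\Lambda_C)'$, and let
$$S(\tau,\iota)=\mathbb E\max\Big\{0,\ \max_{c\in L}(\tau_c+\epsilon_c)\Big\}$$
be expected student surplus. Then $\nabla_\tau S=\Lambda$. We write
$$G=\partial\Lambda/\partial\tau,\qquad \Pi=\partial\Lambda/\partial\iota,\qquad Q=\nabla_\iota S .$$
Lemma A.1 shows that these derivatives exist and that $G$ is symmetric.

The population data give the continuous function
$$\sigma(x)=\Lambda(\tau(x),\iota(x)),\qquad x\in\mathcal X.$$
A *structure* is a tuple $(u,v,\delta,F)$. Two structures are *observationally equivalent* if they generate the same $\sigma$. A tilde marks the objects of a second structure.

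## 3 Nonparametric Identification

We identify the utility functions first, and then the cutoffs and $F$. Section 3.3 considers bounded support and asks which assumptions can be dropped.

### 3.1 Identifying the Utility Functions

#### 3.1.1 An Illustration with Two Colleges

This subsection gives the idea informally for $C=2$.

At extreme values of $w$, both colleges are feasible and the match probabilities are a one-to-one function of $\tau$. We can thus tell which types $(z,y)$ have the same $\tau$. Among these types, the probability of matching with college 1 is highest when only college 1 is feasible, and it then equals $\mathbb P(\epsilon_1>-\tau_1)$. This gives $\tau_1$, and likewise $\tau_2$, up to increasing transformations. The symmetry $G_{12}=G_{21}$ forces the transformations to be affine with a common slope.

Changing $y$ leaves $\iota$ fixed, so $dS=\sigma'd\tau$ along such a change. Integrating from values of $y$ at which nobody wants to attend college gives $S$.

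The difficulty is on the college side. Among types with the same $\tau$, equal match probabilities mean equal $\iota$. But we must also compare types with different $\tau$, and a scalar $y$ moves $\tau$ along only one curve.

Surplus supplies the comparison. Since $(\tau,\sigma)$ determines $\iota$, we have $S=H(\tau,\sigma)$ for an identified function $H$. Differentiating in $\tau$ at fixed $\iota$ gives $\sigma=\nabla_\tau H+G\nabla_\sigma H$. Hence, if $\tau$ moves in the direction $\nabla_\sigma H$ while $\iota$ stays fixed, then
$$\dot\tau=\nabla_\sigma H,\qquad \dot\sigma=\sigma-\nabla_\tau H .$$
The unknown matrix $G$ has dropped out. The direction $\nabla_\sigma H$ measures what one more seat at each college is worth to this type of student.

Typically such a path sends $\tau_1$, $\tau_2$, and $|\tau_1-\tau_2|$ to infinity. If college 1 ends up on top, $\sigma$ tends to
$$\big(\mathbb P(1\in L),\ \mathbb P(2\in L,\,1\notin L)\big),$$
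which is a one-to-one function of $\iota$ alone.

#### 3.1.2 Formal Results

**Assumption 3.1.**

*(i) The set $\{(\tau(x),\iota(x)):x\in\mathcal X\}$ is dense in $\mathbb R^{2C}$.*

*(ii) For every $z$, $\ \sup_w\min_c v^c(z,w)=+\infty$.*

*(iii) For every $z$, $\ \inf_y\max_c u^c(z,y)=-\infty$.*

Part (ii) says that the supply shifter can make all colleges feasible. Part (iii) says that the demand shifter can make them all unacceptable. The large-support conditions in Assumption 3.5 of HSS imply all three parts.

For an example with scalar shifters, take $u^c=\beta_c'z+y$ and $v^c=\gamma_c'z+w$ on $\mathcal X=\mathbb R^{2C-2}\times\mathbb R\times\mathbb R$. Assumption 3.1 holds for almost all coefficients. The researcher does not need to know that these functions are linear.

**Theorem 3.2.** *Let two observationally equivalent structures satisfy Assumptions 2.1, 2.2, and 3.1(i)–(ii).*

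*(i) There are a scalar $a>0$ and a vector $b\in\mathbb R^C$ such that $\tilde u=au+b$.*

*(ii) If Assumption 3.1(iii) also holds, there are increasing $C^1$ diffeomorphisms $\psi_1,\dots,\psi_C$ of $\mathbb R$ such that*
$$\tilde v^c-\tilde\delta_c=\psi_c(v^c-\delta_c)\qquad\text{for every }c\in\mathbf C .$$

Part (i) uses no demand shifter. In part (ii), write $\psi(\iota)=(\psi_c(\iota_c))_c$. This transformation reflects the absence of a unit for college utilities: replacing $(\iota,\eta)$ by $(\psi(\iota),-\psi(-\eta))$ changes no student's feasible set.

### 3.2 Identifying the Cutoffs and the Distribution of Unobservables

The next assumption fixes locations and units.

**Assumption 3.3.** *There is a known point $(\bar z,\bar y)$ such that (i) $u(\bar z,\bar y)=0$, and $\epsilon_{i1}$ has interquartile range one; (ii) each $v^c(\bar z,\cdot)$ is a known function with range $\mathbb R$; and (iii) each $\eta_{ci}$ has median zero.*

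An example of (ii) is $v^c(\bar z,w)=w$. This part has content, because it determines how a college compares students away from its cutoff. It is imposed at one value of $z$, whereas the separable model of HSS imposes linearity in the supply shifter at every value.

**Theorem 3.4.** *Suppose Assumptions 2.1, 2.2, and 3.1 hold.*

*(i) In Theorem 3.2, $(\tilde\epsilon,\tilde\eta)$ is distributed as $(a\epsilon-b,\,-\psi(-\eta))$. Hence the joint distribution of a student's utilities and feasible set, given $x$, is identified up to the scale $a$.*

*(ii) Under Assumption 3.3, the functions $\{u^c,v^c\}_c$, the cutoffs $\delta$, and the distribution $F$ are point identified.*

As in HSS, it follows that $T_c=\delta_c$ is identified for a college with vacancies. For a full college, we learn only that $T_c\le\delta_c$.

### 3.3 Practical Issues

**Bounded Support.** The theorems above use extreme values of the shifters. If pair-specific supply shifters are available, both the extreme values and the demand shifter can be dispensed with.

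**Assumption 3.5.** *There is no $y$, and the utilities are $u_{ic}=u^c(z_i)+\epsilon_{ic}$ and $v_{ci}=v^c(z_i)+w_{ci}+\eta_{ci}$. The sets $\mathcal Z\subseteq\mathbb R^{d_z}$ and $\mathcal W\subseteq\mathbb R^C$ are open, and $\mathcal Z$ is connected. The functions $u$ and $v$ are $C^1$, and $\partial_z u$ has rank $C$ everywhere.*

The demand shifters of HSS, if they have nonzero effects, can be placed in $z$ to meet the last requirement. They are then free to enter every utility function on both sides. Let $J(z,w)$ be the $C\times(d_z+C)$ Jacobian of $\sigma$.

**Condition 3.6.** *For each $z$, the linear map that sends a $(d_z+C)\times C$ matrix $N$ to the function*
$$w\mapsto J(z,w)N-(J(z,w)N)'$$
*on $\mathcal W$ has rank $2C^2-1$.*

The condition involves only observables, and $2C^2-1$ is the largest rank the model permits. It differs from the rank condition of HSS, and we do not claim that either implies the other.

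**Proposition 3.7.** *Suppose Assumptions 2.2 and 3.5 hold.*

*(i) Under Condition 3.6, $\partial_z v$ is identified, and $\partial_z u$ is identified up to one positive constant.*

*(ii) Condition 3.6 holds if $\mathcal W=\mathbb R^C$. It also holds for every nonempty open $\mathcal W$ if $G$ and $\Pi$ are real analytic in $\iota\in\mathbb R^C$. The latter case includes every nonsingular normal $F$, and the logit case in which the $\eta_c$ are i.i.d. type I extreme value and independent of $\epsilon$.*

**What Cannot Be Dropped.** The last result gives the limits of these findings.

**Proposition 3.8.** *Take any structure satisfying Assumptions 2.1 and 2.2.*

*(i) Let Assumption 3.1 hold. If $y$ may enter college utilities, some observationally equivalent structure violates the conclusion of Theorem 3.2(ii). If $w$ may enter student utilities, some observationally equivalent structure violates the conclusion of Theorem 3.2(i). These structures satisfy Assumptions 2.2 and 3.1, with parts (ii) and (iii) of the latter holding at every value of the added argument.*

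*(ii) If Assumption 3.1(i) fails, $F$ is not identified, even when $u$, $v$, and $\delta$ are known.*

*(iii) Let $v(z,w)=v(z)+\Gamma w$ for a known matrix $\Gamma$ of rank below $C$. Suppose that the range of $(\tau,\iota)$ is bounded, that the range of $\iota$ has nonempty interior, and that $S$ is $C^\infty$, as it is for normal $F$. Then some observationally equivalent structure of the same form, with the same $u$, violates the conclusion of Theorem 3.2(ii).*

By (iii), bounded support calls for $C$ supply shifters, however many demand shifters there are. Proposition 3.7 attains this bound.

## 4 Concluding Remarks

The number of exclusion restrictions needed in a many-to-one market depends on the support of the data. With large support, one variable on each side identifies college-specific preferences on both sides. With bounded support, $C$ supply shifters are needed, and symmetry of substitution effects can replace the demand shifters.

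Two questions remain open. Our lower bound of two exclusions is for the model of Assumption 2.1, and we have not determined when one common supply shifter suffices if it is known to enter additively. We have also not studied estimation, where the use of extreme covariate values may lead to slow nonparametric rates.

## Appendix

Let $K=[-\infty,\infty]^C$, a compact cube, and let $\boldsymbol\infty=(+\infty,\dots,+\infty)$. The definitions of $\Lambda$ and $S$ extend to $\iota\in K$. We set column $d$ of $\Pi$ to zero when $\iota_d$ is infinite. The unit vectors are $e_1,\dots,e_C$, and $e_0=0$.

We use Hadamard's global inverse theorem in the following form: a $C^1$ map from $\mathbb R^n$ to a convex open set $U\subseteq\mathbb R^n$ is a diffeomorphism onto $U$ if its Jacobian is everywhere invertible and it is proper, meaning that preimages of compact subsets of $U$ are compact.

**Lemma A.1.** *Under Assumption 2.2:*

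*(a) $\Lambda$ is continuous on $\mathbb R^C\times K$ and equals $\nabla_\tau S$. The probability $\Lambda_0$ is strictly decreasing in each $\iota_c$, and $\Lambda(\tau,\cdot)$ is injective on $K$.*

*(b) $G$ and $\Pi$ are continuous on $\mathbb R^C\times K$, and $G$ is symmetric. Row $c$ of both is zero if $\iota_c=-\infty$. If $\iota_d>-\infty$, then $G_{dd}>0$, and $G_{cd}<0$ for every $c\ne d$ with $\iota_c>-\infty$. The same signs hold for $\Pi$ when $\iota_d$ is finite. The matrix $G$ is positive definite when no $\iota_c$ equals $-\infty$, and $\Pi$ is invertible when $\iota\in\mathbb R^C$.*

*(c) $\Lambda(\cdot,\boldsymbol\infty)$ is a $C^1$ diffeomorphism from $\mathbb R^C$ onto $\{s\in(0,1)^C:\sum_cs_c<1\}$.*

*(d) $S$ is $C^1$ on $\mathbb R^{2C}$. For each $\iota\in\mathbb R^C$, the map $Q(\cdot,\iota)$ is a $C^1$ diffeomorphism from $\mathbb R^C$ onto $(0,\infty)^C$, with Jacobian $\Pi'$.*

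*Proof.* (a) Ties have probability zero and $\epsilon$ has a finite mean, so dominated convergence gives continuity and $\nabla_\tau S=\Lambda$.

Take $\iota\ne\hat\iota$, labeled so that $D=\{c:\hat\iota_c>\iota_c\}$ is nonempty. Moving from $\iota$ to $\hat\iota$ adds to $L$ only colleges in $D$ and removes only colleges outside $D$. A student who chose in $D$ therefore still does. For $c\in D$, there is positive probability that $c$ is the only acceptable college and $-\hat\iota_c<\eta_c<-\iota_c$. Such students move from $0$ to $c$. Thus $\sum_{c\in D}\Lambda_c$ strictly increases, which proves injectivity. The same event shows that $\Lambda_0$ is strictly decreasing.

(b) Put $f_R(\zeta)=\sup_{|h|\le R}f(\zeta+h)$. Any ball is covered by finitely many unit balls, so $(1+|\zeta|)f_R$ is integrable. For a hyperplane $\mathcal H$, integration in the normal direction gives
$$\int_{\mathcal H}(1+|\zeta|)f_R\ \le\ \int_{\operatorname{dist}(\zeta,\mathcal H)\le1}(1+|\zeta|)f_{R+1}\,d\zeta. \tag{1}$$
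The right side is finite, and it tends to zero as $\mathcal H$ moves to infinity.

Fix $d$. Let $m_d=\max\{0,\max_{c\in L\setminus\{d\}}(\tau_c+\epsilon_c)\}$, and let $j_d$ be the option attaining it. Neither depends on $(\tau_d,\iota_d,\epsilon_d,\eta_d)$. The student chooses $d$ if $\eta_d\ge-\iota_d$ and $\epsilon_d>m_d-\tau_d$, and chooses $j_d$ otherwise.

Let $\omega_d$ be the measure on the coordinates other than $\epsilon_d$ whose density is $f$ evaluated at $\epsilon_d=m_d-\tau_d$. Let $\nu_d$ be the measure on the coordinates other than $\eta_d$ whose density is $f$ evaluated at $\eta_d=-\iota_d$. We claim that
$$\begin{aligned}
\partial\Lambda/\partial\tau_d&=\int(e_d-e_{j_d})\,1\{d\in L\}\,d\omega_d,\\
\partial\Lambda/\partial\iota_d&=\int(e_d-e_{j_d})\,1\{\tau_d+\epsilon_d>m_d\}\,d\nu_d,\\
Q_d&=\int(\tau_d+\epsilon_d-m_d)^+\,d\nu_d .
\end{aligned}\tag{2}$$
By Fubini's theorem, increments of $\Lambda$ or $S$ in the relevant coordinate are integrals of the right sides. Each right side evaluates $f$ on finitely many hyperplanes, which move by translation with the parameters. By (1) and dominated convergence, the right sides are continuous, and the second tends to zero as $|\iota_d|\to\infty$. This proves (2) and the continuity claims.

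The matrix $G$ is symmetric because it is a continuous Hessian. The signs follow from (2) and $f>0$. Column $d$ of $G$ sums to $\omega_d(d\in L,\ j_d=0)$, and column $d$ of $\Pi$ sums to $\nu_d(\tau_d+\epsilon_d>0,\ j_d=0)$. These sums are positive in the stated cases. Strict diagonal dominance then gives positive definiteness and invertibility.

(c) The Jacobian is invertible by (b). If some $\tau_c\to-\infty$, then $\Lambda_c\to0$. If some $\tau_c\to+\infty$, then $\Lambda_0\to0$. So the map is proper, and Hadamard's theorem applies.

(d) The partial derivatives $\Lambda$ and $Q$ of $S$ are continuous. The integrand of $Q_d$ is Lipschitz in $\tau$. At each $\tau$, its gradient is $(e_d-e_{j_d})1\{\tau_d+\epsilon_d>m_d\}$ almost everywhere. Hence $\partial Q/\partial\tau=\Pi'$, which is invertible. Moreover,
$$0<\int(\tau_d+\epsilon_d)^+\,1\{L\setminus\{d\}=\emptyset\}\,d\nu_d\ \le\ Q_d\ \le\ \int(\tau_d+\epsilon_d)^+\,d\nu_d .$$
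Thus $Q_d\to0$ as $\tau_d\to-\infty$ and $Q_d\to\infty$ as $\tau_d\to+\infty$, uniformly in the other coordinates of $\tau$. The map is proper, and Hadamard's theorem applies. ∎

The next lemma is the core of the argument.

**Lemma A.2.** *Let $F$ and $\tilde F$ satisfy Assumption 2.2. Suppose a $C^1$ map $\Psi:\mathbb R^{2C}\to\mathbb R^C$ satisfies*
$$\tilde\Lambda(\tau,\Psi(\tau,\iota))=\Lambda(\tau,\iota),\qquad \tilde S(\tau,\Psi(\tau,\iota))=S(\tau,\iota) \tag{3}$$
*everywhere. Then $\Psi_c(\tau,\iota)=\psi_c(\iota_c)$, where each $\psi_c$ is an increasing $C^1$ diffeomorphism of $\mathbb R$.*

*Proof.* Fix $\iota\in\mathbb R^C$.

*Step 1: curves along which $\Psi$ is constant.* Let $A=\partial\Psi/\partial\tau$ and $B=\partial\Psi/\partial\iota$, and evaluate objects with a tilde at $(\tau,\Psi(\tau,\iota))$. Differentiating (3) and using $\tilde\Lambda=\Lambda$ gives
$$\tilde\Pi A=G-\tilde G,\qquad \tilde\Pi B=\Pi,\qquad A'\tilde Q=0,\qquad B'\tilde Q=Q .$$
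So $\tilde\Pi A$ is symmetric and $B$ is invertible. Put $\xi=(\Pi')^{-1}Q$. Then $B'\tilde\Pi'\xi=Q=B'\tilde Q$, and hence $\tilde\Pi'\xi=\tilde Q$. By symmetry,
$$\tilde\Pi A\xi=A'\tilde\Pi'\xi=A'\tilde Q=0 .$$
Therefore $A\xi=0$.

For $p\in(0,\infty)^C$ and $t\ge1$, Lemma A.1(d) defines a $C^1$ curve $\tau^p(t)$ by $Q(\tau^p(t),\iota)=tp$. Its velocity is $(\Pi')^{-1}p=\xi/t$. Thus $\Psi(\tau^p(t),\iota)$ does not depend on $t$.

*Step 2: where the curves lead.* Define
$$Q^0_d(\theta)=\int\Big(\theta_d-\max\big\{0,\max_{c\in L\setminus\{d\}}\theta_c\big\}\Big)^+d\nu_d .$$
The map $Q^0$ is Lipschitz and positively homogeneous of degree one. By (1) and (2),
$$\sup_\tau|Q_d(\tau,\iota)-Q^0_d(\tau)|\le2\int|\epsilon|\,d\nu_d<\infty .$$
It follows that $Q^0(\tau^p(t)/t)\to p$ as $t\to\infty$.

We have $Q_d^0(\theta)=0$ when $\theta_d\le0$. We also have $Q^0_d(\theta)\ge\theta_d\,\nu_d(L\setminus\{d\}=\emptyset)$, where the last factor is positive. So $\tau^p(t)/t$ is positive and bounded for large $t$. Along some sequence $t_n\to\infty$, it converges to a point $\theta$ with $Q^0(\theta)=p$. All coordinates of $\theta$ are positive, since those of $p$ are.

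Let $\mathcal N$ be the set of vectors with two equal coordinates. It is Lebesgue null, and so is its Lipschitz image $Q^0(\mathcal N)$. If $p\notin Q^0(\mathcal N)$, the coordinates of $\theta$ are distinct and define a strict ranking $\pi$ of the colleges. For every realization of the shocks and all large $n$, a student with index $\tau^p(t_n)$ finds all colleges acceptable and ranks them by $\pi$.

*Step 3: $\Psi$ does not depend on $\tau$.* Let $P^\pi_c(\iota)$ be the probability that $c$ is feasible and no college ranked above it by $\pi$ is feasible. The map $\tilde P^\pi$ is injective on $\mathbb R^C$. Indeed, if $c$ is the highest-ranked coordinate at which two vectors differ, then $\tilde P^\pi_c$ differs between them because $\tilde f>0$.

Take $\tau$ such that $p=Q(\tau,\iota)\notin Q^0(\mathcal N)$. By Step 1 and (3),
$$\tilde\Lambda(\tau^p(t_n),\Psi(\tau,\iota))=\Lambda(\tau^p(t_n),\iota).$$
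By Step 2, the limit is $\tilde P^\pi(\Psi(\tau,\iota))=P^\pi(\iota)$ for some $\pi$. Each of these $C!$ equations has at most one solution. So $\Psi(\cdot,\iota)$ takes finitely many values on the set of such $\tau$, which is dense by Lemma A.1(d). Since $\Psi(\cdot,\iota)$ is continuous and $\mathbb R^C$ is connected, it is constant.

*Step 4: separating the colleges.* Write this constant as $\Psi(\iota)$. Letting $\tau_c\to+\infty$ in the first equation of (3) gives
$$\mathbb P(-\tilde\eta_c\le\Psi_c(\iota))=\mathbb P(-\eta_c\le\iota_c).$$
By (1), both marginal distributions have continuous positive densities. Solving for $\Psi_c(\iota)$ proves the lemma. ∎

**Proof of Theorem 3.2.**

*Step 1: student indices up to a joint transformation.* Fix $(z,y)$ and let $\tau=u(z,y)$. The closure of $\{\sigma(z,y,w):w\in\mathcal W\}$ lies in the compact set $\Lambda(\tau,K)$. By Assumption 3.1(ii), it contains $\Lambda(\tau,\boldsymbol\infty)$. By Lemma A.1(a), this is its unique point with the largest sum of coordinates.

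The same description holds in the second structure, so $\tilde\Lambda(\tilde u(z,y),\boldsymbol\infty)=\Lambda(u(z,y),\boldsymbol\infty)$. By Lemma A.1(c), $\tilde u=R\circ u$, where
$$R=\tilde\Lambda(\cdot,\boldsymbol\infty)^{-1}\circ\Lambda(\cdot,\boldsymbol\infty)$$
is a $C^1$ diffeomorphism of $\mathbb R^C$.

*Step 2: attainable match probabilities.* Take $(\tau,\iota)\in\mathbb R^C\times K$. By Assumption 3.1(i), there are $x_n$ with $(\tau(x_n),\iota(x_n))\to(\tau,\iota)$. Along a subsequence, $\tilde\iota(x_n)$ converges in $K$. By continuity, $\Lambda(\tau,\iota)\in\tilde\Lambda(R(\tau),K)$. Exchanging the two structures gives
$$\Lambda(\tau,K)=\tilde\Lambda(R(\tau),K)\qquad\text{for all }\tau. \tag{4}$$

*Step 3: $R$ is affine.* Maximizing the $c$th coordinate over each side of (4) yields
$$\mathbb P(\epsilon_c>-\tau_c)=\mathbb P(\tilde\epsilon_c>-R_c(\tau)).$$
So $R_c$ depends on $\tau_c$ alone. Differentiating $\Lambda(\tau,\boldsymbol\infty)=\tilde\Lambda(R(\tau),\boldsymbol\infty)$ now gives $G_{cd}=\tilde G_{cd}R_d'(\tau_d)$. Both matrices are symmetric with negative off-diagonal entries. Hence $R_c'(\tau_c)=R_d'(\tau_d)>0$ for all $c\ne d$ and all $\tau$. As $C\ge2$, these derivatives equal one constant $a>0$. This proves (i).

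For the rest of the proof, replace $(\tilde u,\tilde\epsilon)$ by $((\tilde u-b)/a,(\tilde\epsilon+b)/a)$. This preserves all choices and assumptions and makes $R$ the identity.

*Step 4: constructing $\Psi$.* By (4) and Lemma A.1(a),
$$\Psi(\tau,\cdot)=\tilde\Lambda(\tau,\cdot)^{-1}\circ\Lambda(\tau,\cdot)$$
is a homeomorphism of the cube $K$. By invariance of domain, it maps the interior $\mathbb R^C$ onto itself. There $\tilde\Pi$ is invertible, so the implicit function theorem and injectivity show that $\Psi$ is $C^1$ on $\mathbb R^{2C}$. It satisfies the first equation of (3). Observational equivalence gives $\tilde\iota(x)=\Psi(\tau(x),\iota(x))$.

*Step 5: equality of surplus.* Fix $(z,w)$, which fixes both $\iota$ and $\tilde\iota$. The function
$$y\mapsto S(u(z,y),\iota)-\tilde S(u(z,y),\tilde\iota)$$
has gradient $(\partial_yu)'(\Lambda-\tilde\Lambda)=0$, so it is constant on the connected set $\mathcal Y$. We have $0\le S(\tau,\iota)\le\sum_c\mathbb E(\tau_c+\epsilon_c)^+$, and likewise for $\tilde S$. By Assumption 3.1(iii), both terms tend to zero along some sequence of values of $y$. The constant is therefore zero.

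The second equation of (3) thus holds at every point $(\tau(x),\iota(x))$. By density and continuity, it holds everywhere. Lemma A.2 now gives (ii). ∎

**Proof of Theorem 3.4.** (i) In the original units, the preceding proof shows that $\tilde\Lambda_0(a\tau+b,\psi(\iota))=\Lambda_0(\tau,\iota)$ on $\mathbb R^{2C}$. We finish with the inclusion–exclusion argument of HSS.

For $D\subseteq\mathbf C$, let $\Lambda_0^D$ be the limit of $\Lambda_0$ as $\tau_c\to-\infty$ for all $c\notin D$. It is the probability that no college in $D$ is both acceptable and feasible. Hence
$$\mathbb P(-\epsilon\le\tau,\ -\eta\le\iota)=\sum_{D\subseteq\mathbf C}(-1)^{|D|}\Lambda_0^D(\tau,\iota).$$
Applying this to both structures gives
$$\mathbb P(-\tilde\epsilon\le a\tau+b,\ -\tilde\eta\le\psi(\iota))=\mathbb P(-\epsilon\le\tau,\ -\eta\le\iota),$$
which is the claim.

(ii) Assumption 3.3(i) gives $b=0$ and $a=1$. Evaluating Theorem 3.2(ii) at $\bar z$ and using Assumption 3.3(ii) gives $\psi_c(t)=t+\delta_c-\tilde\delta_c$ for all $t$. Assumption 3.3(iii) gives $\psi_c(0)=0$. So $\tilde\delta=\delta$ and $\psi$ is the identity. ∎

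**Proof of Proposition 3.7.** By the chain rule,
$$J=\begin{pmatrix}G&\Pi\end{pmatrix}\begin{pmatrix}\partial_zu&0\\ \partial_zv&I\end{pmatrix}.$$
The last matrix has rank $2C$ and does not depend on $w$. So $JN=GB+\Pi A$, where $(B,A)$ ranges over all pairs of $C\times C$ matrices as $N$ varies. The pair $(I,0)$ always gives a symmetric matrix. Condition 3.6 is therefore equivalent to the following statement at each $z$:
$$GB+\Pi A\text{ symmetric for all }w\in\mathcal W\quad\Longrightarrow\quad A=0\text{ and }B=\lambda I\text{ for a scalar }\lambda. \tag{5}$$

(i) Fix $z$. Let $E$ be any right inverse of $\partial_z\tilde u$, and let $N$ stack $E$ on $-(\partial_z\tilde v)E$. Computing $JN$ in both structures gives
$$\tilde G=G(\partial_zu)E+\Pi(\partial_zv-\partial_z\tilde v)E\qquad\text{for all }w .$$
By (5), $(\partial_zu)E=\lambda I$ and $(\partial_zv-\partial_z\tilde v)E=0$. Then $\tilde G=\lambda G$, so $\lambda$ is positive and does not depend on $E$. The columns of all right inverses together span $\mathbb R^{d_z}$. Hence $\partial_zv=\partial_z\tilde v$ and $\partial_zu=\lambda(z)\,\partial_z\tilde u$.

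Near any point, complete $\tilde u$ to a coordinate system. In these coordinates, $u^c=h_c(\tilde u^c)$ for some $C^1$ functions $h_c$, and $\lambda=h_1'(\tilde u^1)=h_2'(\tilde u^2)$. So $\lambda$ is locally constant, and hence constant on $\mathcal Z$.

(ii) Suppose the premise of (5) holds. In either case of the proposition, $GB+\Pi A$ is symmetric for all $\iota\in\mathbb R^C$, and by continuity for all $\iota\in K$. We apply Lemma A.1(b) at four kinds of points.

1. Let $\iota_c=+\infty$ and all other coordinates be $-\infty$. Then $\Pi=0$ and $G_{cc}$ is the only nonzero entry of $G$. So $B_{cd}=0$ for $d\ne c$.
2. At $\boldsymbol\infty$, we get $G_{cd}B_{dd}=G_{dc}B_{cc}$. So $B=\lambda I$, and $\Pi A$ is symmetric on $K$.
3. Let $\iota_c$ be finite and all other coordinates be $-\infty$. Then $\Pi_{cc}$ is the only nonzero entry of $\Pi$. So $A_{cd}=0$ for $d\ne c$.
4. Let $\iota_c$ be finite and all other coordinates be $+\infty$. For $d\neq c$, we get $\Pi_{dc}A_{cc}=\Pi_{cd}A_{dd}=0$ with $\Pi_{dc}<0$. So $A_{cc}=0$.

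This proves (5). For normal $F$, the function $\Lambda$ is the convolution of a bounded function with a normal density, so it is analytic. In the logit case, $\Lambda$ is a finite sum of terms, each a $C^1$ function of $\tau$ times an analytic function of $\iota$. ∎

The negative results rest on the fact that surplus can be perturbed freely on compact sets.

**Lemma A.3.** *Let $F$ satisfy Assumption 2.2, and fix a compact subset of $\mathbb R^{2C}$. If a $C^\infty$ function $\chi$ is supported in that set and its derivatives of order $2C+1$ are small enough, then $S+\chi$ is the surplus function of a distribution $\tilde F$ satisfying Assumption 2.2.*

*Proof.* Put $g=\sum_c\partial\chi/\partial\tau_c$. Let $k$ be the derivative of $g$ taken once in each of its $2C$ arguments, and set
$$\tilde f(\epsilon,\eta)=f(\epsilon,\eta)+(-1)^{C+1}k(-\epsilon,-\eta).$$
The function $k$ integrates to zero in each argument, and $f$ is bounded away from zero on compact sets. So $\tilde f$ is a density satisfying Assumption 2.2 when $k$ is small.

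The indicator of being unmatched is $\prod_c(1-1\{-\epsilon_c\le\tau_c,\,-\eta_c\le\iota_c\})$ almost everywhere. Expand the product and integrate it against $k(-\epsilon,-\eta)$. Every term that omits a college vanishes, and the remaining term equals $(-1)^Cg(\tau,\iota)$. Thus $\tilde\Lambda_0=\Lambda_0-g$.

With $\mathbf 1=(1,\dots,1)'$, the tail formula for an expectation gives
$$S(\tau,\iota)=\int_0^\infty[1-\Lambda_0(\tau-t\mathbf 1,\iota)]\,dt .$$
Hence $\tilde S-S=\int_0^\infty g(\tau-t\mathbf1,\iota)\,dt=\chi$. ∎

**Proof of Proposition 3.8.** Each construction keeps $\delta$, the thresholds, and $\sigma$ unchanged. Enrollments are then unchanged, and the new matching is stable.

(i) Take a nonzero, compactly supported $C^\infty$ function $\chi$. For small $\lambda>0$, Lemma A.3 gives $\tilde F$ with $\tilde S=S+\lambda\chi$. Define
$$\Phi(\tau,\iota)=(\tau,\Lambda(\tau,\iota)),\qquad \tilde\Phi(\tau,\iota)=(\tau,\tilde\Lambda(\tau,\iota))=\Phi(\tau,\iota)+\lambda(0,\nabla_\tau\chi).$$
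By Lemma A.1, both maps are diffeomorphisms from $\mathbb R^{2C}$ onto open sets. Since $\Phi(\operatorname{supp}\chi)$ is compact, the image of $\tilde\Phi$ lies in that of $\Phi$ for small $\lambda$.

The map $\Theta=\Phi^{-1}\circ\tilde\Phi$ is a local diffeomorphism that equals the identity outside $\operatorname{supp}\chi$. By Hadamard's theorem, it is a diffeomorphism of $\mathbb R^{2C}$. It is not the identity, because $\nabla_\tau\chi\not\equiv0$.

Define $(\tilde\tau(x),\tilde\iota(x))=\Theta^{-1}(\tau(x),\iota(x))$. Then $\tilde\tau=\tau$, the match probabilities are unchanged, and $\tilde\iota$ may depend on $y$. Assumption 3.1 is preserved because $\Theta^{-1}$ is a homeomorphism at bounded distance from the identity. If $\tilde\iota=\psi(\iota)$, density would give $\Theta^{-1}(\tau,\iota)=(\tau,\psi(\iota))$ everywhere. Taking $\tau$ large would make $\psi$, and hence $\Theta$, the identity. This is a contradiction.

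For the second claim, use $\Phi=(\Lambda,\iota)$ and $\tilde\Phi=(\tilde\Lambda,\iota)$. These are injective local diffeomorphisms because $G$ and $\tilde G$ are positive definite. The same construction gives $\tilde\iota=\iota$ and an index $\tilde\tau$ that may depend on $w$. If $\tilde\tau=a\tau+b$, taking $\iota$ large gives the same contradiction.

(ii) Some open ball misses the range of $(\tau,\iota)$. Apply Lemma A.3 to a small nonzero $\chi$ supported in that ball. Then $\tilde F\ne F$, while $\tilde\Lambda=\Lambda+\nabla_\tau\chi$ agrees with $\Lambda$ on the range.

(iii) Choose $n\ne0$ with $n'\Gamma=0$, a college $d$ with $n_d\ne0$, and a college $c\ne d$. For small $\lambda>0$, put $M=I+\lambda e_cn'$ and $\tilde\iota=M\iota$. Since $M\Gamma=\Gamma$, the new college utilities have the form $\tilde v(z)+\Gamma w$.

Let $\varphi$ be a compactly supported $C^\infty$ function equal to one on an open ball that contains the range of $(\tau,M\iota)$ for all small $\lambda$. Set
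$$\chi(\tau,\iota)=\varphi(\tau,\iota)\,[S(\tau,M^{-1}\iota)-S(\tau,\iota)].$$
Each derivative of $\chi$ tends uniformly to zero with $\lambda$, so Lemma A.3 applies. On the ball, $\tilde S(\tau,\iota)=S(\tau,M^{-1}\iota)$. Differentiating in $\tau$ gives $\tilde\Lambda(\tau(x),M\iota(x))=\sigma(x)$. But $\tilde\iota_c=\iota_c+\lambda n'\iota$ varies with $\iota_d$ on an open set, so it is not a function of $\iota_c$. ∎
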